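\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Sample Complexity of\\ Preventing False Discovery for VC Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to answer adaptively chosen statistical queries from a class of VC dimension $d$ and dual VC dimension $d^*$. For accuracy $\alpha$ and $k\ge d^2/\alpha^2$ queries, the worst-case answer is
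\[
\frac{d}{\alpha}+\frac{\min\{d,\sqrt{d^*}\}}{\alpha^2}
\]
up to factors polylogarithmic in $k$, with no dependence on the size of the domain. Thus the uniform convergence bound $d/\alpha^2$ can be beaten for every class with $d^*\ll d^2$, and in general it cannot be beaten once $d^*\ge d^2$. For linear classifiers, polynomial threshold functions and one-hidden-layer networks with $W$ real parameters, the sample complexity is $\tilde\Theta(W/\alpha)$ when $\alpha\ge W^{-1/2}$ and $k\ge W^2$. All of our lower bounds are unconditional.

The upper bound rests on a new way to learn, from $\tilde O(d/\alpha)$ samples, a rounding of the data to $\tilde O(d^*)$ bits that preserves every query in the class. It also saves a factor of $\sqrt d$ in private query release with public data. The lower bounds embed a low-bias version of the interactive fingerprinting code of Steinke and Ullman into classes of small dimension.
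\end{abstract}

\tableofcontents

\section{Introduction}

A test set is rarely used only once. Models are proposed, scored and revised in light of their scores, and eventually the scores describe the test set better than the population it came from. Dwork et al.~\cite{DFH} and Hardt and Ullman~\cite{HU} modelled this process as follows. An \emph{oracle} holds $n$ samples from an unknown distribution $P$ on a domain $X$. An \emph{analyst} submits predicates $q:X\to\{0,1\}$ one at a time, each chosen after seeing the earlier answers. The oracle must estimate every $q(P)=\E_{x\sim P}[q(x)]$ to within $\alpha$.

Steinke and Ullman~\cite{SU} showed that $O(n^2)$ queries defeat every oracle when the domain is large enough. Their queries decrypt long ciphertexts, and they asked what happens in more restricted settings. The restriction that matters most in practice is that the queries come from a known class $Q$, such as the linear classifiers in $\R^d$.

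Two classical bounds then allow many more queries. If $Q$ has VC dimension $d$, empirical averages over $O(d/\alpha^2)$ samples are accurate for all of $Q$ at once~\cite{Tal}. If $X$ is finite, private multiplicative weights needs a number of samples that grows only as $\sqrt{\log|X|}$~\cite{HR,DFH,BNS}. The second bound says nothing about real-valued data. The first pays for every query in $Q$, although the analyst asks very few of them. We would like to know when a carefully designed oracle can do better than uniform convergence, and by how much.

The answer involves the \emph{dual VC dimension} $d^*$. This is the largest number of queries on which the points of $X$ realize all possible patterns of values.

\begin{theorem}[Informal]\label{thm:i1}
Over classes of VC dimension $d$ and dual VC dimension $d^*$, the worst-case number of samples needed to answer $k\ge d^2/\alpha^2$ adaptive queries to accuracy $\alpha$ is
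\[
\tilde\Theta\left(\frac d\alpha+\frac{\min\{d,\sqrt{d^*}\}}{\alpha^2}\right),
\]
where the tilde hides factors polylogarithmic in $k$.
\end{theorem}

There are three regimes. When $d^*\le\alpha^2d^2$, the bound is $d/\alpha$, so the error decays as $d/n$ instead of $\sqrt{d/n}$. When $d^*\ge d^2$, the bound is $d/\alpha^2$, and in the worst case no oracle improves on the empirical average. Between the two it is $\sqrt{d^*}/\alpha^2$.

Standard model classes have $d^*=\tilde O(d)$, and for them we can prove a matching lower bound for the class itself.

\begin{theorem}[Informal]\label{thm:i2}
Let $Q$ be the class of linear classifiers, of polynomial threshold functions, or of one-hidden-layer ReLU networks, with $W$ real parameters. For $\alpha\ge W^{-1/2}$ and $k\ge W^2$, answering $k$ adaptive queries from $Q$ takes $\tilde\Theta(W/\alpha)$ samples.
\end{theorem}

In particular, $O(n^2)$ linear classifiers in dimension $O(n)$ defeat every oracle, however much time it uses. The quadratic barrier of~\cite{SU} therefore arises for ordinary queries on real-valued data.

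This paper makes three contributions.
\begin{enumerate}
\item We reduce adaptive data analysis for any VC class to the same problem on a universe of $\tilde O(d^*)$-bit strings, at a cost of $\tilde O(d/\alpha)$ samples.
\item We show that every smooth family of classifiers must pay $\Omega(1/\alpha)$ samples for each independent parameter.
\item We give an attack on $n$ samples whose queries have $O(\alpha^2n)$ bits and whose data points have $O(\alpha^4n^2)$ bits. By Theorem~\ref{thm:i1} and the finite-universe bound in Proposition~\ref{prop:finite}, both lengths are optimal up to logarithmic factors.
\end{enumerate}
These results concern samples only: our oracle takes time exponential in $d$ and $d^*$. Theorem~\ref{thm:i1} is tight in the worst case over classes, and an individual class can be easier. For linear classifiers with $\alpha<d^{-1/2}$ we prove the upper bound $\tilde O(\sqrt d/\alpha^2)$, but we do not know whether it is tight.

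\subsection{Techniques}

The oracle spends its first samples on learning how to round data points to a small set.

\begin{theorem}[Informal]\label{thm:i3}
From $\tilde O(d/\alpha)$ samples one can learn a randomized map from $X$ to a set of size $(1/\alpha)^{O(d^*)}$ such that, for every $q\in Q$, the value $q(x)$ can be recovered from the image of $x\sim P$ with probability $1-\alpha$.
\end{theorem}

The obvious approach is to learn a finite $\alpha$-cover of $Q$ and describe a point by its values on the cover~\cite{BCM}. The cover has about $(1/\alpha)^{d}$ members, so this description has about $dd^*$ bits. For linear classifiers that gains nothing over uniform convergence. We describe a point by its values on only a few queries, drawn from a distribution $\nu$. Viewed as a concept in the dual class, the point is then PAC learned with respect to $\nu$, so the description is good for most queries under $\nu$. To make it good for \emph{every} query, we repeatedly double the weight of the queries on which the current description fails. Each doubling step is judged on a single fresh sample. Hence the number of samples is the number of steps, even though the learned map has far more parameters than that.

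Both lower bounds use an interactive fingerprinting code, which identifies the oracle's samples one by one and makes them uninformative. For parametric classes we place one user at each of $\Omega(W)$ points on a decision boundary. The user's key is stored in the binary digits of its position, and the boundary is moved so as to read one digit per round. This reveals the digits already used, so the code must tolerate an oracle that knows its entire past.

For the $1/\alpha^2$ term the queries are too short to carry one bit per user, and the keys are too short to hold one bit per round. We use a code in which every bit has bias $O(\alpha)$, and so carries only $O(\alpha^2)$ bits of information. The analyst can then find each column of the code in a random table with $2^{O(\alpha^2n)}$ rows. Likewise, each user's $\ell$-bit codeword can be hidden among $2^{O(\alpha^2\ell)}$ random decoys.

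\subsection{Applications to Data Privacy}

Bassily et al.~\cite{BCM} showed that $\tilde O(d/\alpha)$ public samples and $\tilde O(d^{3/2}\sqrt{d^*}/\alpha^2)$ private samples suffice to release all queries in a VC class with differential privacy. Theorem~\ref{thm:i3} improves the second bound by a factor of $\sqrt d$.

\begin{theorem}[Informal]\label{thm:i4}
Every VC class can be released with differential privacy from $\tilde O(d/\alpha)$ public samples and $\tilde O(d\sqrt{d^*}/\alpha^2)$ private samples.
\end{theorem}

This is the optimal bound for finite classes without public data~\cite{HR,BUV}, with $d$ in place of $\log|Q|$ and $d^*$ in place of $\log|X|$.

\subsection{Additional Related Work}

For \emph{arbitrary} queries on a finite universe, Bassily et al.~\cite{BNS} gave an oracle with $\tilde O(\sqrt{\log|X|}/\alpha^3)$ samples. Lyu and Talwar~\cite{LT} proved a lower bound of $\tilde\Omega(\sqrt{\log|X|}/\alpha^2)$, with no restriction on the VC dimension of the queries. The dependence on $\alpha$ for arbitrary queries is also the subject of recent work by Gribelyuk et al.~\cite{GLL}. We use a finite-universe oracle only as a subroutine. Appendix~\ref{app} proves the bound we need in order to keep the paper self-contained, and we do not count it among our contributions. Nikolov and Tang~\cite{NT} give bounds for restricted queries on finite universes in terms of a factorization norm.

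Covers learned from a small sample are used in~\cite{ABM,BCM}. Doubling the weights of badly served queries goes back to Chazelle and Welzl~\cite{CW}, who applied it to a known point set. Our code is a variant of those of Tardos~\cite{Tar} and Steinke and Ullman~\cite{SU}, and the completeness argument is adapted from the latter. The idea of reading a key through queries that reveal its prefix is due to Bun, Steinke and Ullman~\cite{BSU}. Selecting a row of a random table by its likelihood is the soft covering method~\cite{Wyn,Cuf}, and our derandomization follows Newman~\cite{New}.

\subsection{Organization}

Section~\ref{sec:quant} constructs the rounding map, and Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:code} analyzes the low-bias code, and Section~\ref{sec:lower} derives the lower bounds. The two halves share only the definitions in Section~\ref{sec:model}.

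\section{Quantizers}\label{sec:quant}

Throughout, $Q$ is a class of predicates on $X$ with VC dimension $d\ge1$ and dual VC dimension $d^*\ge1$. These satisfy $d<2^{d^*+1}$~\cite{Ass}. For a function $f$, we write $f(P)$ for its mean under a distribution $P$ and $f(T)$ for its mean on a sample $T$. We make the usual measurability assumptions. The letters $C$ and $c$ denote large and small positive absolute constants.

\subsection{Definition and Existence}

\begin{definition}[Quantizer]
An \emph{$\alpha$-quantizer} for $(Q,P)$ consists of finite sets $Z\subseteq X$ and $Q_0\subseteq Q$, a randomized map $\kappa:X\to Z$, and a map $q\mapsto\hat q$ from $Q$ to $Q_0$, such that
\[
\forall q\in Q\qquad \Pr_{x\sim P,\ \kappa}\left[\hat q(\kappa(x))\ne q(x)\right]\le\alpha .
\]
\end{definition}

\begin{theorem}[Theorem~\ref{thm:i3}]\label{thm:quant}
Let $0<\alpha,\beta\le1/3$. There is an algorithm that takes $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ samples from any distribution $P$ and, with probability at least $1-\beta$, outputs an $\alpha$-quantizer for $(Q,P)$. Its output always satisfies
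\[
\log|Z|=O(d^*\log(1/\alpha)+\log\log(1/\beta)),\qquad
\log|Q_0|=O(d\log(1/\alpha)+\log(1/\beta)).
\]
\end{theorem}

\subsection{The Construction}

We use the Sauer--Shelah lemma, and the $\eps$-net theorem applied to symmetric differences.

\begin{fact}[see~\cite{BEHW}]\label{fact:vc}
Let $H$ be a class of predicates of VC dimension at most $v$, where $v\ge1$. On any $m\ge v$ points, $H$ realizes at most $(em/v)^v$ patterns. Let $m(v,\eta,\beta)=\lceil C(v\log(1/\eta)+\log(1/\beta))/\eta\rceil$. If this many points are drawn independently from a distribution, then with probability at least $1-\beta$, any two members of $H$ that agree on them disagree with probability at most $\eta$ under that distribution.
\end{fact}

A finite list $F$ of queries partitions $X$ into cells according to the values of those queries. Fix one point in each nonempty cell, and let $\kappa_F(x)$ be the fixed point in the cell of $x$. The algorithm is given in Figure~\ref{fig:quant}.

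\begin{figure}[ht]
\begin{framed}
Let $\eta=\alpha/7$ and $s=m(d^*,\eta/2,\eta/2)$.
\begin{enumerate}
\item Draw $m(d,\eta,\beta/3)$ samples. Let $Q_0$ contain one query for each pattern that $Q$ realizes on them. Let $\hat q\in Q_0$ be the query with the same pattern as $q$.
\item Let $R=\lceil\ln(3|Q_0|/\beta)/\eta\rceil$, and let $w_1(q)=1$ for all $q\in Q_0$. For $t=1,\dots,R$:
\begin{enumerate}
\item Let $\nu_t$ be the distribution on $Q_0$ proportional to $w_t$.
\item Draw a list $F_t$ of $s$ independent queries from $\nu_t$, and a fresh sample $x_t$.
\item For $q\in Q_0$, let $e_t(q)=\ind[q(\kappa_{F_t}(x_t))\ne q(x_t)]$ and $w_{t+1}(q)=2^{e_t(q)}w_t(q)$.
\end{enumerate}
\item On input $x$, the map $\kappa$ picks a uniform $t\in[R]$ and returns $\kappa_{F_t}(x)$. Let $Z$ be its range.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{Learning a quantizer}\label{fig:quant}
\end{figure}

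\subsection{Proof of Correctness}

We fix the outcome of Step 1. We first show that no weight becomes large, and then that a query of small weight is well served under $P$.

\begin{lemma}\label{lem:weights}
With probability at least $1-\beta/3$, every $q\in Q_0$ has $w_{R+1}(q)\le 3|Q_0|e^{\eta R}/\beta$.
\end{lemma}
\begin{proof}
Condition on the first $t-1$ iterations and on $x_t$. The predicates $q\mapsto q(x)$, indexed by $x\in X$, form a class of VC dimension at most $d^*$ on $Q_0$. The points $x_t$ and $\kappa_{F_t}(x_t)$ agree on $F_t$. So by Fact~\ref{fact:vc}, $e_t(\nu_t)\le\eta/2$ except with probability $\eta/2$, and $\E[e_t(\nu_t)]\le\eta$.

Iteration $t$ multiplies the total weight by $1+e_t(\nu_t)$. The expected final total weight is therefore at most $|Q_0|(1+\eta)^R$. Now apply Markov's inequality.
\end{proof}

Let $\bar e_t(q)=\Pr_{x\sim P}[q(\kappa_{F_t}(x))\ne q(x)]$.

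\begin{lemma}\label{lem:batch}
With probability at least $1-\beta/3$, every $q\in Q_0$ has
\[
\exp\Big(\tfrac12\sum_{t\le R}\bar e_t(q)\Big)\le\frac{3|Q_0|}{\beta}\,w_{R+1}(q).
\]
\end{lemma}
\begin{proof}
Given the first $t-1$ iterations and $F_t$, the bit $e_t(q)$ has mean $\bar e_t(q)$. Thus the conditional mean of $2^{-e_t(q)}$ is $1-\bar e_t(q)/2\le\exp(-\bar e_t(q)/2)$. By induction, $\exp(\frac12\sum_t\bar e_t(q))/w_{R+1}(q)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $Q_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
With probability at least $1-2\beta/3$, the two lemmas give, for every $q\in Q_0$,
\[
\Pr_{x,\kappa}[q(\kappa(x))\ne q(x)]=\frac1R\sum_t\bar e_t(q)\le2\eta+\frac{4\ln(3|Q_0|/\beta)}{R}\le6\eta .
\]
By Fact~\ref{fact:vc}, with probability at least $1-\beta/3$ we also have $\Pr_x[\hat q(x)\ne q(x)]\le\eta$ for every $q\in Q$. The total error is then at most $7\eta=\alpha$.

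The first part of Fact~\ref{fact:vc} gives the bound on $\log|Q_0|$. This in turn bounds $R$, and hence the number of samples. Applied to the dual class, the same fact gives $|Z|\le R\,(es/d^*)^{d^*}$. The bound on $\log|Z|$ follows because $\log d=O(d^*)$.
\end{proof}

\section{Preventing False Discovery}\label{sec:upper}

\subsection{The Statistical Query Model}\label{sec:model}

An oracle receives $n$ independent samples from $P$. In round $j=1,\dots,k$, the analyst submits $q^j\in Q$ and the oracle returns a number $a^j$. The analyst may know $P$. The oracle knows $Q$ and sees each query as a function on all of $X$. Both may be randomized, stateful and computationally unbounded.

\begin{definition}[Accuracy]
An oracle is \emph{$(\alpha,\beta)$-accurate for $k$ queries from $Q$} if, for every $P$ and every analyst, with probability at least $1-\beta$ we have $|a^j-q^j(P)|\le\alpha$ for all $j\in[k]$. We write $n(Q,k,\alpha)$ for the least number of samples used by an $(\alpha,1/3)$-accurate oracle.
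\end{definition}

From now on, $\tilde O$ hides polylogarithmic factors in $k,d,d^*,1/\alpha,1/\beta$, and in $1/\delta$ and $\log|Z|$ where these appear.

\subsection{The Oracle}

The following proposition is proved in Appendix~\ref{app}.

\begin{prop}\label{prop:finite}
For every finite $Z$, there is an oracle that is $(\alpha,\beta)$-accurate for $k$ arbitrary queries on $Z$ and uses $\tilde O(\sqrt{\log|Z|}/\alpha^2)$ samples.
\end{prop}

\begin{theorem}\label{thm:upper}
For every class $Q$ and $0<\alpha,\beta\le1/3$, there is an oracle that is $(\alpha,\beta)$-accurate for $k$ queries from $Q$ and whose number of samples is
\[
O\left(\frac{d\log(1/\alpha)}{\alpha}\right)+\tilde O\left(\frac{\sqrt{d^*}}{\alpha^2}\right).
\]
\end{theorem}
\begin{proof}
Use Theorem~\ref{thm:quant} to learn an $(\alpha/2)$-quantizer with failure probability $\beta/2$, and condition on a successful outcome. Apply $\kappa$ independently to each remaining sample. This produces independent samples from a fixed distribution $P'$ on $Z$, and $|\hat q(P')-q(P)|\le\alpha/2$ for all $q\in Q$ simultaneously.

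Give these samples to the oracle of Proposition~\ref{prop:finite}, with parameters $(\alpha/2,\beta/2)$. Answer each query $q$ with that oracle's answer to $\hat q$. The analyst composed with the map $q\mapsto\hat q$ is an analyst for $P'$, so the result follows from the triangle inequality.
\end{proof}

\subsection{Private Query Release with Public Data}

The definition of differential privacy is recalled in Appendix~\ref{app}.

\begin{theorem}[Theorem~\ref{thm:i4}]
Let $0<\eps\le1$. There is an algorithm that takes $\tilde O(d/\alpha)$ public samples and $\tilde O(d\sqrt{d^*}/(\eps\alpha^2))$ private samples from $P$, and is $(\eps,\delta)$-differentially private in the private samples. With probability at least $1-\beta$, it estimates $q(P)$ to within $\alpha$ for all $q\in Q$.
\end{theorem}
\begin{proof}
Learn an $(\alpha/3)$-quantizer from the public samples, and apply $\kappa$ independently to each private sample. For any fixing of the coins of $\kappa$, this maps neighboring datasets to neighboring datasets. Answer all of $Q_0$ to within $\alpha/3$ on the resulting sample by private multiplicative weights (Fact~\ref{fact:pmw}), and report the answer to $\hat q$ for each $q$.

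Since $\log|Q_0|=\tilde O(d)$ and $\log|Z|=\tilde O(d^*)$, the stated number of private samples suffices. By Hoeffding's inequality it also puts every empirical mean of a query in $Q_0$ within $\alpha/3$ of its expectation. We allow each of these three steps to fail with probability $\beta/3$.
\end{proof}

\section{Low-Bias Interactive Fingerprinting Codes}\label{sec:code}

Our attacks need a code whose bits have small bias, and which tolerates a pirate that sees more than its own bits. We state the requirement on the pirate as a moment condition, which is easy to check in both attacks.

\subsection{Definition and Construction}

The code is given in Figure~\ref{fig:code}. We write $\avg(c)$ for the average of the entries of a vector $c$.

\begin{figure}[ht]
\begin{framed}
Given an integer $n$ and $1/n\le\rho\le1/4$, let $N=8n$, $\ell=\lceil(4000\rho n)^2\rceil$ and $\sigma=20\sqrt\ell$.

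Let $s_i^0=0$ for each user $i\in[N]$. For $j=1,\dots,\ell$:
\begin{enumerate}
\item Call user $i$ \emph{active} if $|s_i^{j-1}|\le\sigma$.
\item With probability $1/2$, this is a \emph{test round} and $p^j$ is uniform in $\{-\rho,\rho\}$. Otherwise $p^j$ is uniform in $(-\rho,\rho)$.
\item Draw independent signs $c^j_1,\dots,c^j_N$, with mean $p^j$ for active users and $0$ for the others.
\item Receive a sign $b^j$. It is an \emph{error} if this is a test round and $b^jp^j<0$.
\item Call the round \emph{scored} if it is not a test round and no error has yet occurred. Let $s_i^j=s_i^{j-1}+\Delta_i^j$, where
\[
\Delta_i^j=b^j\,\frac{c_i^j-p^j}{1-(p^j)^2}
\]
if the round is scored and $i$ is active, and $\Delta_i^j=0$ otherwise.
\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The low-bias code}\label{fig:code}
\end{figure}

\begin{definition}[Pirates]
A \emph{pirate} is any process that produces the signs $b^j$ so that $b^j$ is independent of $p^j$ given $c^j$ and the past. Here the past consists of all earlier rounds and any auxiliary variables of the pirate. Let $\xi=1/(\sigma\ell N)$. The pirate is \emph{blind outside $S\subseteq[N]$} if, for all $i\notin S$ and all $j$,
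\[
|\E[\Delta_i^j]|\le\xi\qquad\text{and}\qquad|\E[s_i^{j-1}\Delta_i^j]|\le\sigma\xi .
\]
The pirate \emph{loses} if $b^j\avg(c^j)\le-\rho/2$ for some $j$.
\end{definition}

\begin{theorem}\label{thm:code}
Suppose that $\rho^2N\ge32\ln(100\ell)$. A pirate that is blind outside a set of at most $n$ users loses with probability at least $0.9$.
\end{theorem}

Fix such a pirate and such a set $S$. Note that $|\Delta_i^j|\le1/(1-\rho)\le4/3$.

\subsection{Proof of Soundness}

\begin{lemma}\label{lem:sound}
With probability at least $24/25$, at least $3N/4$ users are active in every round.
\end{lemma}
\begin{proof}
For $i\notin S$,
\[
\E[(s_i^\ell)^2]=\sum_j\E\big[2s_i^{j-1}\Delta_i^j+(\Delta_i^j)^2\big]\le\ell\,(2\sigma\xi+16/9)\le2\ell .
\]
The score of an inactive user never changes again. So $i$ ever becomes inactive with probability at most $2\ell/\sigma^2=1/200$. By Markov's inequality, more than $N/8$ users outside $S$ become inactive with probability at most $1/25$. Finally, $|S|\le N/8$.
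\end{proof}

\subsection{Proof of Completeness}

\begin{lemma}\label{lem:complete}
With probability at least $24/25$, an error occurs.
\end{lemma}
\begin{proof}
Condition on a past with no error before round $j$, and let $g(p)=\E[b^j\mid p^j=p]$. For a sign $c$, the logarithmic derivative of $1+pc$ is $c/(1+pc)=(c-p)/(1-p^2)$. Since $b^j$ depends on $p^j$ only through $c^j$, the function $g$ is a polynomial, and
\[
g'(p)=\E\Big[\sum_i\Delta_i^j\ \Big|\ p^j=p\Big]\qquad\text{for }|p|<\rho .
\]
The conditional probability of an error in round $j$ is $e=(2-g(\rho)+g(-\rho))/8$. Therefore the conditional expected increase in the total score is
\[
\frac12\cdot\frac{g(\rho)-g(-\rho)}{2\rho}=\frac{1-4e}{2\rho}.
\]
Let $\tau$ be the round of the first error, or $\ell$ if there is none. Summing over rounds gives
\[
\frac{\E[\tau]-4}{2\rho}\le\sum_i\E[s_i^\ell]\le n(\sigma+4/3)+N\ell\xi\le2n\sigma .
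\]
The middle step uses $s_i^\ell\le\sigma+4/3$ for $i\in S$ and blindness for $i\notin S$. Hence $\E[\tau]\le4+80\rho n\sqrt\ell\le\ell/25$. Markov's inequality gives $\Pr[\tau=\ell]\le1/25$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
By Hoeffding's inequality, except with probability $2\ell e^{-\rho^2N/32}\le1/50$, every $\avg(c^j)$ is within $\rho/4$ of $p^j$ times the fraction of active users. This event and those of the two lemmas all hold with probability at least $0.9$. When they do, a round with an error has $b^j\avg(c^j)\le-3\rho/4+\rho/4$.
\end{proof}

\section{Hardness of False Discovery}\label{sec:lower}

In both attacks the distribution $P$ is chosen at random. By averaging, some fixed $P$ makes the oracle fail with at least the same probability.

\subsection{The Attack on Parametric Classes}

\begin{definition}
A class $Q$ \emph{contains $r$ independent thresholds} if there are maps $\psi_1,\dots,\psi_r:(0,1)\to X$ with the following property. For every $u\in[0,1]^r$, some $q_u\in Q$ satisfies $q_u(\psi_i(t))=\ind[t>u_i]$ for all $i$ and $t$.
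\end{definition}

\begin{theorem}\label{thm:thresh}
Suppose that $Q$ contains $r$ independent thresholds, $\alpha\le1/100$ and $\min\{r,\sqrt k\}\ge C$. Then $n(Q,k,\alpha)=\Omega(\min\{r,\sqrt k\}/\alpha)$.
\end{theorem}
\begin{proof}
Use the code with $\rho=1/4$, and with the largest $n$ for which $N<r$ and $\ell\le k$. Then $n=\Omega(\min\{r,\sqrt k\})$. For large $C$, the hypothesis of Theorem~\ref{thm:code} holds. Let $\omega=65\alpha$, and consider any oracle with at most $n/(10\omega)$ samples.

\emph{The distribution.} Give each user $i\in[N]$ a uniform key $y_i\in\{\pm1\}^\ell$, and let
\[
t_i=2^{-\ell-1}+\sum_{j\le\ell}2^{-j}\,\ind[y_i^j=1].
\]
The distribution $P$ has mass $\omega/N$ at each $\psi_i(t_i)$, and mass $1-\omega$ at $\psi_r(1/2)$. The first $j-1$ bits of $y_i$ confine $t_i$ to a dyadic interval. If $m_i^j$ is its midpoint, then $t_i>m_i^j$ exactly when $y_i^j=1$.

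\emph{The queries.} In round $j$ the analyst obtains $c^j$ from the code and draws fresh uniform signs $z_i^j$. If $y_i^j=c_i^j$, it sets $u_i=m_i^j$. Otherwise it sets $u_i=(1-z_i^j)/2$. It sets $u_i=1$ for $i>N$ and submits $q^j=q_u$. It gives the code $b^j=1$ if $a^j\ge\omega/2$, and $b^j=-1$ otherwise. By construction, $q^j(P)=\omega(1+\avg(v^j))/2$, where
\[
v_i^j=\frac{c_i^j+y_i^j}{2}+z_i^j\,\ind[y_i^j\ne c_i^j].
\]

\emph{Blindness.} Let $S$ be the set of users that appear in the oracle's sample. By Markov's inequality, $|S|\le n$ with probability at least $0.9$. Condition on such an $S$. Let the past include the sample and the first $j-1$ bits of every key. Given the past, the query $q^j$ depends only on the products $y_i^jc_i^j$ and the signs $z_i^j$. For $i\notin S$ the bit $y_i^j$ is still uniform, so $b^j$ is independent of $c_i^j$ given the past and $p^j$. Hence $\Delta_i^j$ has conditional mean zero, and we have a pirate that is blind outside $S$.

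\emph{The oracle fails.} By Theorem~\ref{thm:code}, with probability at least $0.9$ some round has $b^j\avg(c^j)\le-1/8$. By Hoeffding's inequality, the averages over $i$ of $y_i^j$ and of $z_i^j\,\ind[y_i^j\ne c_i^j]$ are at most $1/64$ in absolute value for all $j$, except with probability $4\ell e^{-N/8192}\le0.1$. So with overall probability at least $0.7$, some round has
\[
b^j\avg(v^j)\le-\tfrac1{16}+\tfrac1{128}+\tfrac1{64}\le-\tfrac1{32}.
\]
In that round, $|a^j-q^j(P)|\ge\omega/64>\alpha$.
\end{proof}

Independent thresholds are present whenever a decision boundary can be moved independently at several points.

\begin{lemma}\label{lem:smooth}
Let $Q$ consist of the predicates $\ind[F(x,\theta)>0]$, where $x$ and $\theta$ are real vectors. Suppose there are $\theta_0$ and $x_1,\dots,x_r$ such that:
\begin{enumerate}
\item $F$ is continuously differentiable near each $(x_i,\theta_0)$;
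\item $F(x_i,\theta_0)=0$ and $v_i:=\nabla_xF(x_i,\theta_0)\ne0$ for each $i$;
\item the vectors $\nabla_\theta F(x_i,\theta_0)$ are linearly independent.
\end{enumerate}
Then $Q$ contains $r$ independent thresholds.
\end{lemma}
\begin{proof}
For $t$ near $0$ and $\theta$ near $\theta_0$, the function $F(x_i+tv_i,\theta)$ is strictly increasing in $t$. By the implicit function theorem, it has a root $t=\tau_i(\theta)$ whose gradient at $\theta_0$ is a nonzero multiple of $\nabla_\theta F(x_i,\theta_0)$. Thus $(\tau_1,\dots,\tau_r)$ is a submersion at $\theta_0$, and its image contains $[-\eta,\eta]^r$ for all small $\eta>0$. Take $\psi_i(t)=x_i+(2t-1)\eta v_i$.
\end{proof}

\begin{cor}[Theorem~\ref{thm:i2}]
Let $Q$ be one of the following classes on $\R^D$, where $D\ge2$:
\begin{enumerate}
\item polynomial threshold functions of degree at most $g$, where $g\ge1$, with $W=\binom{D+g}{g}$;
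\item thresholded ReLU networks with one hidden layer of $h$ units, with $W=hD$.
\end{enumerate}
If $W\ge C$, $k\ge W^2$ and $W^{-1/2}\le\alpha\le1/100$, then $n(Q,k,\alpha)$ is $\Omega(W/\alpha)$ and $\tilde O(W/\alpha)$.
\end{cor}
\begin{proof}
The first class consists of halfspaces in $W$ features, so $d,d^*\le W$. For the second, $d=O(W\log W)$~\cite{BHLM}. The hidden units of any $M$ networks cut $\R^D$ into $O(Mh)^D$ regions, and on each region the $M$ outputs are affine. So there are $O(M^2h)^D$ patterns, and $d^*=O(D\log W)$. In both cases Theorem~\ref{thm:upper} gives $\tilde O(W/\alpha+\sqrt W/\alpha^2)=\tilde O(W/\alpha)$.

For the lower bounds, we verify Lemma~\ref{lem:smooth} and apply Theorem~\ref{thm:thresh}. In the first case, let $\theta_0$ be the polynomial $x_D-x_1^g$. A polynomial of degree at most $g$ that vanishes on its zero set is a scalar multiple of it. So the monomial vectors of the boundary points span a space of dimension $W-1$, and we can take $r=W-1$.

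In the second case, let $F=\sum_{a\le h}\max\{0,\langle w_a,x\rangle-1\}-\eta$, where the $w_a$ are distinct unit vectors and $\eta>0$ is small. Near $(1+\eta)w_a$ only unit $a$ is active, and $\nabla_{w_a}F=x$. The boundary there is a hyperplane that misses the origin, so it contains $D$ linearly independent points. Taking these points for every $a$ gives $r=hD$.
\end{proof}

\subsection{The Attack with Short Queries and Short Keys}

\begin{theorem}\label{thm:table}
Let $\alpha\le1/100$, and let $n\ge2$ satisfy $\alpha^2n\ge C\log n$. There is a class $Q$ on a domain $X$ with
\[
\log|Q|=O(\alpha^2n)\qquad\text{and}\qquad\log|X|=O(\alpha^4n^2),
\]
such that $n(Q,\ell,\alpha)>n$ for some $\ell=O(\alpha^2n^2)$.
\end{theorem}

We use the code with $\rho=5\alpha$. For large $C$, the hypothesis of Theorem~\ref{thm:code} holds. Let
\[
K=\lceil10^4\ell^2e^{\rho^2N}\rceil,\qquad\Lambda=\lceil e^{\rho^2\ell}/\xi^2\rceil,\qquad X=[N]\times[\Lambda].
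\]
A \emph{table} is a function $A:[K]\times X\to\{\pm1\}$. The attack in Figure~\ref{fig:attack} uses a fresh random table in each round. At the end we replace these tables by a small fixed collection, whose rows will form $Q$.

\begin{figure}[ht]
\begin{framed}
Draw independent uniform keys $z_1,\dots,z_N\in[\Lambda]$, and let $P$ be uniform on the points $(i,z_i)$. Write $A[\theta]\in\{\pm1\}^N$ for the restriction of $A(\theta,\cdot)$ to these points. Give the oracle $n$ samples from $P$.

For $j=1,\dots,\ell$:
\begin{enumerate}
\item Draw $p^j$ as in the code, and let $f^j(c)=\prod_{i\text{ active}}(1+p^jc_i)$.
\item Draw a uniform table $A^j$. Choose $\theta^j\in[K]$ with probability proportional to $f^j(A^j[\theta])$.
\item Submit the query $q^j=(1+A^j(\theta^j,\cdot))/2$.
\item Let $b^j=1$ if $a^j\ge1/2$, and $b^j=-1$ otherwise. Update the scores of the code using $b^j$ and $c^j=A^j[\theta^j]$.
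\end{enumerate}
\end{framed}
\vspace{-5mm}
\caption{The attack with fresh tables}\label{fig:attack}
\end{figure}

\subsection{Analysis of the Attack}

We have $q^j(P)=(1+\avg(c^j))/2$. So if $b^j\avg(c^j)\le-\rho/2$, then the answer $a^j$ is off by at least $\rho/4>\alpha$. It therefore suffices to show that the oracle loses in the sense of Section~\ref{sec:code}. We prove this for every \emph{strategy}, by which we mean a player that sees the sample, sees the whole pair $(A^j,\theta^j)$ in each round, and chooses $b^j$.

The \emph{ideal attack} replaces Step 2 as follows. Draw $c^j$ as in the code, draw $\theta^j$ uniformly, and draw $A^j$ uniformly subject to $A^j[\theta^j]=c^j$.

\begin{claim}\label{clm:ideal}
For every strategy, the attack and the ideal attack have statistical distance at most $1/200$.
\end{claim}
\begin{proof}
Condition on the keys, the earlier rounds and $p^j$. Let $\bar f(A)=\frac1K\sum_\theta f^j(A[\theta])$. Relative to the uniform distribution, the pair $(A,\theta)$ has density $f^j(A[\theta])/\bar f(A)$ in the attack, and density $f^j(A[\theta])$ in the ideal attack. Their statistical distance is $\frac12\E|\bar f(A)-1|$, where $A$ is uniform.

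Now $\bar f(A)$ is an average of $K$ independent terms, each with mean $1$ and second moment at most $(1+\rho^2)^N$. So the distance is at most $\frac12\sqrt{e^{\rho^2N}/K}\le1/(200\ell)$. Sum over the rounds.
\end{proof}

\begin{claim}\label{clm:blind}
In the ideal attack, every strategy loses with probability at least $0.9$.
\end{claim}
\begin{proof}
Condition on the set $S$ of users in the sample. Given the keys and $c^j$, the pair $(A^j,\theta^j)$ is independent of $p^j$ and the earlier rounds, so the strategy is a pirate. By Theorem~\ref{thm:code}, it remains to check blindness.

Fix $i\notin S$. Consider a reference experiment, with expectation $\E_0$, that is the same as the ideal attack except that every $c_i^j$ is unbiased. In this experiment all table entries at the points $(i,z)$ are fresh uniform signs. Moreover, $z_i$ is independent of the tables and of all $\theta^j,p^j,b^j$.

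For each $z\in[\Lambda]$, let $c^j(z)=A^j(\theta^j,(i,z))$. Let $s^j(z)$ and $\Delta^j(z)$ be the score and increment that the code would assign to a user with these bits. Let $\chi^j(z)$ indicate that this user is active in round $j$, and define
\[
\lambda^j(z)=\prod_{t\le j}\big(1+p^t\chi^t(z)c^t(z)\big).
\]
The first $j$ rounds of the ideal attack have density $\lambda^j(z_i)$ relative to the reference experiment. Conditioning on one round at a time gives $\E_0[\lambda^j(z)^2]\le(1+\rho^2)^j$.

Let $w(z)$ be either $1$ or $s^{j-1}(z)/\sigma$, so that $|w(z)\chi^j(z)|\le1$. Let $I^j$ indicate that round $j$ is scored. Using the identity $(1+pc)(c-p)/(1-p^2)=c$, we get
\[
\E[w(z_i)\Delta_i^j]
=\E_0\Big[\frac1\Lambda\sum_z\lambda^j(z)w(z)\Delta^j(z)\Big]
=\E_0\Big[I^jb^j\cdot\frac1\Lambda\sum_z\lambda^{j-1}(z)w(z)\chi^j(z)\,c^j(z)\Big].
\]
In the last sum, the coefficients of the signs $c^j(z)$ are determined by the earlier rounds. Given those rounds, the signs are independent and uniform. By the Cauchy--Schwarz inequality, the expression has absolute value at most $\sqrt{e^{\rho^2\ell}/\Lambda}\le\xi$.
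\end{proof}

By these two claims, every strategy avoids losing the attack with probability at most $0.105$. We now reduce the number of tables.

\begin{claim}\label{clm:pool}
There are lists $\mathcal A^1,\dots,\mathcal A^\ell$, each of $J=n^{O(1)}$ tables, with the following property. If the attack draws $A^j$ uniformly from $\mathcal A^j$, then every strategy loses with probability at least $3/4$.
\end{claim}
\begin{proof}
A \emph{history} consists of the sample and the triples $(A^t,\theta^t,b^t)$ of the rounds so far. The conditional distribution of the keys and the biases $p^t$ given a history depends neither on the strategy nor on the distribution of the tables. Indeed, these contribute factors to the likelihood that are functions of the history alone.

For a history $H$ of $j$ rounds, let $V_j(H)$ be the largest conditional probability of never losing when the remaining tables are uniform. Then $\E[V_0]\le0.105$, and
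\[
V_{j-1}(H)=\E_A[U_j(H,A)],\qquad\text{where}\quad U_j(H,A)=\E_{\theta\mid H,A}\big[\max_bV_j(H,A,\theta,b)\big]\in[0,1].
\]
Choose the lists in order. Once $\mathcal A^1,\dots,\mathcal A^{j-1}$ are fixed, at most $|X|^n(2JK)^\ell$ histories of $j-1$ rounds use their tables. Since $\ell$, $\log|X|$ and $\log K$ are polynomial in $n$, some $J=n^{O(1)}$ satisfies
\[
|X|^n(2JK)^\ell\exp\big(-2J/(10\ell)^2\big)<1 .
\]
By Hoeffding's inequality and a union bound, there is a list $\mathcal A^j$ on which the average of $U_j(H,\cdot)$ is at most $V_{j-1}(H)+1/(10\ell)$ for every such history $H$.

With these lists, under any strategy, the expectation of $V_j$ grows by at most $1/(10\ell)$ in each round. The probability of never losing is therefore $\E[V_\ell]\le0.105+0.1<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Let $Q$ consist of the queries $(1+A(\theta,\cdot))/2$ for all rows $\theta$ of all tables $A$ in the lists. Every oracle for $Q$ yields a strategy, so by Claim~\ref{clm:pool} it is inaccurate with probability at least $3/4$. Finally, since $\alpha^2n\ge C\log n$,
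\[
\log|Q|\le\log(\ell JK)=O(\alpha^2n),\qquad\log|X|=O(\rho^2\ell+\log n)=O(\alpha^4n^2).\qedhere
\]
\end{proof}

\subsection{The Tight Bound}

We can now prove the main theorem. Its hypothesis on $d^*$ excludes very little, since every class has $d^*>\log_2d-1$.

\begin{theorem}[Theorem~\ref{thm:i1}]
Let $\alpha\le1/100$, $d\ge1$, $d^*\ge2\log_2(2d)$ and $k\ge d^2/\alpha^2$. Let $n^*$ be the supremum of $n(Q,k,\alpha)$ over all classes with VC dimension at most $d$ and dual VC dimension at most $d^*$. Let $u=\min\{d,\sqrt{d^*}\}$. Then
\[
\Omega\left(\frac d\alpha+\frac{u}{\alpha^2\log(1/\alpha)}\right)\ \le\ n^*\ \le\ O\left(\frac{d\log(1/\alpha)}{\alpha}+\frac{u}{\alpha^2}\log^{O(1)}k\right).
\]
If $u\ge C\log(1/\alpha)$, then the lower bound holds without the logarithm.
\end{theorem}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} if $d^*\le d^2$. Otherwise use empirical averages over $O(d/\alpha^2)$ samples~\cite{Tal}.

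For the lower bound it suffices to obtain each term separately. A single nonconstant query already needs $\Omega(1/\alpha^2)$ samples. This gives the first term when $d<C$, and the second when $u<C\log(1/\alpha)$.

If $d\ge C$, take the class of queries $(i,t)\mapsto\ind[t>v_i]$ on $[d]\times(0,1)$, indexed by $v\in[0,1]^d$. It has VC dimension $d$. Any $M$ of its queries give at most $d(M+1)$ patterns, so its dual VC dimension is at most $2\log_2(2d)$. Theorem~\ref{thm:thresh} gives $n^*=\Omega(d/\alpha)$.

If $u\ge C\log(1/\alpha)$, apply Theorem~\ref{thm:table} with $n=\lfloor cu/\alpha^2\rfloor$. We choose $c$ small enough that $\log_2|Q|\le d$, $\log_2|X|\le d^*$ and $\ell\le k$, and then $C$ large enough for the hypothesis of that theorem. The VC dimension is at most $\log_2|Q|$ and the dual VC dimension is at most $\log_2|X|$. Hence $n^*=\Omega(u/\alpha^2)$.
\end{proof}

\appendix
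\section{The Finite-Universe Oracle from Section~\ref{sec:upper}}\label{app}

A mechanism is $(\eps,\delta)$-differentially private if, for every adversary, changing one sample raises the probability of any set of transcripts from $p$ to at most $e^\eps p+\delta$. When interactive mechanisms are run concurrently, their privacy parameters add~\cite{Lyu,VZ}. We need three further standard facts, in which $0<\eps\le1$.

\begin{fact}[Private multiplicative weights; \cite{HR}, {\cite[\S4.2]{DR}}]\label{fact:pmw}
There is an $(\eps,\delta)$-private mechanism that, with probability at least $1-\beta$, answers $k$ adaptive queries $Z\to[0,1]$ to within $\alpha$ of their sample means, provided that the sample has size at least $C\sqrt{\log|Z|\log(1/\delta)}\,\log(k\log|Z|/(\alpha\beta))/(\eps\alpha^2)$.
\end{fact}

\begin{fact}[Sparse vector; {\cite[\S3.6]{DR}}]\label{fact:sv}
There is an $(\eps,\delta)$-private mechanism that compares up to $k$ adaptively chosen functions of sensitivity $\Delta$ with a fixed threshold, and halts after $M$ reports of ``above.'' With probability at least $1-\beta$, every report is correct up to an additive $C\Delta\sqrt{M\log(1/\delta)}\,\log(kM/\beta)/\eps$.
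\end{fact}

\begin{fact}[Generalization; \cite{DFH,BNS}]\label{fact:gen}
Suppose an $(\eps,\delta)$-private algorithm maps $T\sim P^m$ to a function $g:Z\to[0,1]$. Then $\E[g(P)]\le e^\eps\E[g(T)]+\delta$, and the same holds with $P$ and $T$ exchanged. If also $\eps<1/3$, $\delta<\eps/4$ and $m\ge\eps^{-2}\log(4\eps/\delta)$, then $\Pr[|g(T)-g(P)|\ge18\eps]\le\delta/\eps$.
\end{fact}

Suppose that such an algorithm outputs a function $f$ with $|f|\le B$. Applying the first part of Fact~\ref{fact:gen} to the positive and negative parts of $f$ gives
\begin{equation}\label{eq:gen}
\E\big[f(T)-f(P)+2\eps|f|(T)\big]\ge-2\delta B .
\end{equation}

The oracle holds a chain of samples with increasingly strong privacy, and it reweights them until neighbors in the chain agree. The reweighting is in the spirit of the dense model theorem~\cite{RTTV}.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
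Let $L=\lceil\log_2(100/\alpha)\rceil$, $\gamma=\alpha/(10L)$ and $\eps_l=2^{-l}$. Draw independent samples $T_0,\dots,T_L$, each of size $m$. The oracle maintains functions $f_0,\dots,f_L:Z\to\R$, initially zero. Define $h_l$ by $h_l(0)=0$ and by letting $h_l'(v)$ be $v$ clipped to $[-2\eps_l,2\eps_l]$. Then
\[
h_l(v+w)\le h_l(v)+h_l'(v)w+w^2/2\qquad\text{and}\qquad h_l(v)\ge2\eps_l|v|-2\eps_l^2 .
\]
Let $E_l(q)$ be the mean of $(1+h_l'(f_l))\,q$ on $T_l$. It has sensitivity at most $4/m$.

\emph{The oracle.} For each $0\le l<L$, run an $(\eps_l/4,\delta)$-private sparse vector mechanism on $(T_l,T_{l+1})$, with threshold $3\gamma$ and cutoff $M_l=\lceil(2L+3)/(4^l\gamma^2)\rceil$. Given a query $q$, test $s(E_{l+1}(q)-E_l(q))$ with mechanism $l$, for each $l$ and each sign $s$ in turn. If a test reports ``above,'' set
\[
f_l\gets f_l+\gamma sq,\qquad f_{l+1}\gets f_{l+1}-\gamma sq/4,
\]
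record a charge of $4^l\gamma^2$, and restart the tests for $q$. Abort if the total charge reaches $2L+3$. When all tests report ``below,'' answer with an estimate of $E_0(q)$ from a $(1/2,\delta)$-private multiplicative weights mechanism on $T_0$.

\emph{Parameters.} The transcript, including all the reports, is $(\eps_l,2\delta)$-private in $T_l$. No sparse vector mechanism halts before the oracle aborts, and each receives $O(k+L/\gamma^2)$ tests. Call a run \emph{good} if every test is correct up to $\gamma$ and every estimate of $E_0(q)$ is correct up to $\alpha/10$. We have $\sqrt{M_l}/\eps_l=\tilde O(1/\alpha)$ for every $l$. So by Facts~\ref{fact:pmw} and~\ref{fact:sv}, some $m=\tilde O(\sqrt{\log|Z|}/\alpha^2)$ makes the run good with probability at least $1-\delta$. We also take $m$ large enough for Fact~\ref{fact:gen} to apply to $T_L$.

\emph{Accuracy.} By Fact~\ref{fact:gen}, all $k$ queries satisfy $|q(T_L)-q(P)|\le18\eps_L$, except with probability $2k\delta/\eps_L$. If this holds and the run is good, every answer has error at most
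\[
\alpha/10+4\gamma L+2\eps_L+18\eps_L\le\alpha .
\]

\emph{Aborting is unlikely.} Let $\Psi=\sum_l4^l\,(f_l+h_l(f_l))(T_l)$, which is initially zero. In a good run, an update triggered by mechanism $l$ has $s(E_{l+1}(q)-E_l(q))\ge2\gamma$. It therefore changes $\Psi$ by at most
\[
4^l\big(-\gamma s(E_{l+1}(q)-E_l(q))+\gamma^2/2+\gamma^2/8\big)\le-4^l\gamma^2 .
\]
Thus a good run that aborts has $\Psi\le-(2L+3)$. The updates preserve the identity $\sum_l4^lf_l=0$, so
\[
\Psi\ge Y-2(L+1),\qquad\text{where}\quad Y=\sum_l4^l\big(f_l(T_l)-f_l(P)+2\eps_l|f_l|(T_l)\big).
\]
Hence $Y\le-1$ at the end of a good run that aborts.

Each $4^l|f_l|$ is at most the total charge divided by $\gamma$, and so is at most some $B=(1/\alpha)^{O(1)}$. Therefore $|Y|\le B':=4(L+1)B$ in every run. Let $I$ indicate that the oracle aborts. Applying~\eqref{eq:gen} to each function $I\cdot4^lf_l$ gives $\E[IY]\ge-\delta B'$. Consequently
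\[
\Pr[\text{the run is good and aborts}]\le-\E[IY]+B'\Pr[\text{the run is not good}]\le2\delta B'.
\]
The total failure probability is at most $\delta(1+2k/\eps_L+2B')$. This is at most $\beta$ for a suitable $\delta=\beta\alpha^{O(1)}/k$.
\end{proof}

\end{document}
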